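\documentclass{scrartcl}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\def\bbR{\mathbb{R}}
\def\bbZ{\mathbb{Z}}
\def\bbF{\mathbb{F}}
\def\bbT{\mathbb{T}}
\def\cV{\mathcal{V}}
\def\cO{\mathcal{O}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\cC{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\GL}{GL}

\title{Wide orthogonal convolutions factor at bounded depth,
up to dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal convolutions are often parametrized as deep linear networks that
alternate orthogonal $1\times1$ convolutions with one-pixel shifts. Beyond one
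spatial dimension, this misses some kernels when the depth matches the kernel
size. We prove that extra depth removes the gap for images, volumes and videos:
in dimension $d\le4$, with at least $3^d(d+9)$ channels, one architecture of
fixed depth and with no auxiliary channel computes exactly every orthogonal
convolution of a given size. In any dimension, the kernels computed in this way
form a union of connected components of the set of orthogonal kernels.
\end{abstract}

\section{Introduction}

Is there a formula that produces every orthogonal convolution of a given size?
These layers preserve the norms of signals and gradients, which makes them a
basic tool for very deep networks and for certified
robustness~\cite{xiao,li,su}.

For one-dimensional signals the answer is classical: every orthogonal kernel is
a product of orthogonal $1\times1$ convolutions and shifts~\cite{vaid}. The
block convolution orthogonal parametrization (BCOP) uses such a product for
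images~\cite{xiao,li}. Li et al.~\cite{li} found a kernel that it misses, and
asked whether a simple modification makes it complete. The later
parametrization of~\cite{su} covers all separable kernels. Examples with no
factorization of minimal length are also known in filter design~\cite{park} and
in quantum signal processing~\cite{nemeth}. Without the orthogonality
constraint, longer factorizations exist by a theorem of Suslin~\cite{suslin}.

The modification studied here is depth. We let the product be longer than the
kernel, so that its outer taps cancel, and we keep the number $N$ of channels
unchanged.

We prove that this is enough when $d\le4$ and $N\ge3^d(d+9)$, with a depth that
depends only on $d$, $N$ and the kernel size (Theorem~\ref{thm:main}). The
threshold is $99$ channels for images and $324$ for volumes or videos. For every
$d$, above the same threshold, a kernel factors as soon as it can be deformed
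into one that does.

The proof borrows channels, some with negative squared norm, factors the kernel
there, and then removes the borrowed channels. It uses the splitting theorem of
algebraic $L$-theory~\cite{ranicki}, amplitude amplification of linear
combinations~\cite{brassard,berry}, and graphs of orthonormal
vectors~\cite{vogtmann}. Definite and indefinite orthogonal groups over $\bbR$
are compared in~\cite{bbd}.

\section{Background on orthogonal convolutions}

A convolution on $\bbZ^d$ with $N$ channels is a Laurent polynomial
$U=\sum_aU_az^a$ in $z=(z_1,\dots,z_d)$, with real $N\times N$ coefficients. Its
adjoint is $U^*=\sum_aU_a^\top z^{-a}$, and it is \emph{orthogonal} when
$U^*U=I$. Let $\cK_k$ be the set of orthogonal kernels supported in $[-k,k]^d$.
It is compact, since $\sum_aU_a^\top U_a=I$.

A \emph{shift} is a matrix $\diag(z_i^{\pm1},1,\dots,1)$. A \emph{network of
depth $L$} is a product
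\begin{equation}\label{eq:net}
g=W_0D_1W_1\cdots D_LW_L
\end{equation}
of shifts $D_j$ and constant orthogonal matrices $W_j$. Kernels of this form are
called \emph{representable}. They form a group, which contains all matrices
$\diag(z^{a_1},\dots,z^{a_N})$.

If each weight $W_j$ is replaced by $W_jk_j$, the new product $g'$ satisfies
\begin{equation}\label{eq:tele}
g^{-1}g'=(\Pi_0^{-1}k_0\Pi_0)\cdots(\Pi_L^{-1}k_L\Pi_L),\qquad
\Pi_j=D_{j+1}W_{j+1}\cdots D_LW_L .
\end{equation}
This conjugation of the layer updates by partial products is used
in~\cite{ablin} for networks without shifts. It holds for any invertible
weights.

\paragraph{Coefficients}
To get a depth that does not depend on the kernel, we allow infinitesimal
coefficients. Let $\bbF\supseteq\bbR$ be a real closed field of finite
transcendence degree over $\bbR$, and let $\cV$ be the ring of its elements that
are bounded by a real number. The case $\cV=\bbR$ is included. The ring $\cV$ is
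a valuation ring of finite rank, so it has finitely many prime ideals. Each
$x\in\cV$ is infinitely close to a unique real number $x^\circ$. By Tarski's
principle, first-order statements about $\bbR$ also hold over $\bbF$.

Put $R=\cV[z_1^{\pm1},\dots,z_d^{\pm1}]$, and apply $\circ$ coefficientwise. We
write $|f|_1$ for the $\ell^1$ norm of the coefficients of $f^\circ$, and $\|M\|$
for the largest operator norm of $M^\circ$ on the torus $\bbT^d$. Let $\cO_N$ be
the group of orthogonal $N\times N$ matrices over $R$, and $\cE_N$ the subgroup
of networks with weights over $\cV$. We identify $U$ with $U\oplus1$.

A \emph{unit vector} is a $u\in R^N$ with $u^*u=1$. Its reflection is
$r_u=I-2uu^*$. A matrix over $R$ is left-invertible if and only if it has full
column rank modulo every prime ideal.

\paragraph{Results that we cite}
The proof relies on four known facts.

\textbf{(F1)} A matrix Laurent polynomial that is positive definite on $\bbT^d$
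equals $h^*h$ for some rectangular Laurent polynomial matrix
$h$~\cite{dritschel}. If it has real coefficients, so can $h$: stack the real and
imaginary parts of the coefficients.

\textbf{(F2)} Finitely generated projective $R$-modules are stably free, and
$\bigcup_m\GL_m(R)$ is generated by constant matrices and shifts. For a regular
local coefficient ring, this is the computation of $K_0$ and $K_1$
in~\cite{bhs}. It extends to $\cV$ because every finite subset of $\cV$ lies in
a regular local subring~\cite{zariski}.

\textbf{(F3)} A commutative ring $A\ni\frac12$ with involution has abelian groups
$L_n(A)$, which are $4$-periodic in $n$~\cite{ranicki}. The groups $L_0$ and
$L_2$ are the Witt groups of Hermitian and skew-Hermitian forms on free modules.
The group $L_1$ is the quotient of the isometry group of
$\left(\begin{smallmatrix}0&I_m\\I_m&0\end{smallmatrix}\right)$, in the limit
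$m\to\infty$, by the subgroup generated by
\begin{equation}\label{eq:elem}
\begin{pmatrix}g&0\\0&(g^*)^{-1}\end{pmatrix},\qquad
\begin{pmatrix}I&\sigma\\0&I\end{pmatrix}\ \text{with }\sigma^*=-\sigma,\qquad
\text{the swaps }e_i\leftrightarrow e_{m+i}.
\end{equation}
The odd groups of a local ring with trivial involution vanish. If finitely
generated projective $A$-modules are stably free and $z^*=z^{-1}$, then
$L_n(A[z^{\pm1}])\cong L_n(A)\oplus L_{n-1}(A)$.

\textbf{(F4)} Let $\cC$ be the uniform closure on $\bbT^d$ of the real Laurent
polynomials. By real Bott periodicity~\cite{atiyah}, its topological $K$-theory
$KO_*(\cC)$ is a free $KO_*(\bbR)$-module. A basis is given by the products
$\prod_{i\in J}[z_i]$, of degree $|J|$, for $J\subseteq\{1,\dots,d\}$. Moreover
$KO_2(\cC)=\pi_1(\GL_\infty(\cC))$. The groups $KO_2(\bbR)$, $KO_1(\bbR)$,
$KO_0(\bbR)$ are generated by $[-1]^2$, $[-1]$, $1$, and
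$KO_{-1}(\bbR)=KO_{-2}(\bbR)=0$.

\section{Deep factorization of orthogonal kernels}

We first show that networks produce every unit vector, and deduce that extra
channels do not help to factor a square kernel. We then factor the kernel with
the help of extra channels.

\paragraph{A quadratic equation}
Exact unit vectors come from the following fixed point argument.

\begin{lemma}\label{lem:quad}
Let $Q=-Q\subset\bbZ^d$ be finite and partitioned into sets $Q_i$. Let
$\rho=\rho^*$ and $\beta_i=\beta_i^*$ in $R$ satisfy $|\rho|_1<\frac14$,
$|\beta_i|_1<2$, $\supp\rho\subseteq Q$ and $Q_i-Q_i+\supp\beta_i\subseteq Q$.
Then there are $\phi_i\in R$ supported in $Q_i$ with
$$\sum_i\left(\phi_i+\phi_i^*+\beta_i\phi_i^*\phi_i\right)=\rho .$$
\end{lemma}

\begin{proof}
Suppose first that $\cV=\bbR$. For $\psi=\psi^*$ supported in $Q$ with
$|\psi|_1\le\frac12$, let $\phi_i$ be the part of $\psi/2$ supported in $Q_i$.
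Then $\rho-\sum_i\beta_i\phi_i^*\phi_i$ is self-adjoint, is supported in $Q$, and
has norm at most $\frac14+\frac18$. By Brouwer's theorem it equals $\psi$ for
some $\psi$, and $\psi=\sum_i(\phi_i+\phi_i^*)$. For fixed supports this is a
first-order statement, so it holds over $\bbF$. The solution is bounded, so its
coefficients lie in $\cV$.
\end{proof}

A vector has \emph{extent} $\omega\in\mathbb N^d$ if each entry is supported in
some translate of $\prod_j[0,\omega_j]$.

\begin{lemma}\label{lem:complete}
Let $p\in R^n$ have extent $\omega$. For every small enough real $\varepsilon>0$
there is $h\in R^{2^d}$, also of extent $\omega$, such that $(\varepsilon p,h)$
is a unit vector.
\end{lemma}

\begin{proof}
Cut $Q=\prod_j[-\omega_j,\omega_j]$ into $2^d$ parts by cutting each side into
$[-\omega_j,-1]$ and $[0,\omega_j]$. Apply Lemma~\ref{lem:quad} with $\beta_i=1$
and $\rho=-2^d\varepsilon^2p^*p$, and take $h_i=2^{-d/2}(1+\phi_i)$.
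\end{proof}

\paragraph{General position}
A property holds for \emph{generic} real parameters if it holds outside a proper
real algebraic set. Ranks are taken modulo each prime ideal of $R$.

\begin{lemma}\label{lem:generic}
Let $v\in R^{N\times r}$ be left-invertible, $M$ a matrix over $R$ with $N$
rows, and $w\in R^N$.
\begin{enumerate}
\item[(i)] If all ranks of $M$ exceed $d$, then $w+Mc$ is left-invertible for
generic real $c$.
\item[(ii)] If $n\ge r+d$, then $Cv$ is left-invertible for generic
$C\in\bbR^{n\times N}$.
\item[(iii)] If all ranks of $M$ exceed $r+d$, then the matrix $(v,Mc)$ is
left-invertible for generic real $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a prime of $\cV$, and let $\Omega\supseteq\bbR$ be an algebraic closure of
its residue field. At each $z\in(\Omega^\times)^d$, the parameters for which the
matrix in (i) or (ii) loses rank have codimension more than $d$. In (ii) this
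codimension is $n-r+1$. The union of these sets over $z$ therefore lies in the
zero set of a nonzero polynomial over $\Omega$. Expanding its coefficients in an
$\bbR$-basis of $\Omega$ shows that its real zeros form a proper algebraic set.
There are finitely many primes, so (i) and (ii) follow from the Nullstellensatz.
For (iii), take $\ell$ with $\ell v=I$ and apply (i) to $(I-v\ell)M$.
\end{proof}

\begin{lemma}\label{lem:orth}
Let $v\in R^{N\times r}$ be left-invertible, $n=2r+d+1$ and $N\ge3^dn$. There is
a unit vector $q$ with $v^*q=0$. After a real orthogonal change of channels, $q$
is supported on $3^dn$ channels.
\end{lemma}

\begin{proof}
For $C$ of full rank, the conclusion of Lemma~\ref{lem:generic}(ii) depends only
on the row space of $C$. It thus holds on a dense open subset of the
Grassmannian. After an orthogonal change of channels, $v$ then has $3^d$ disjoint
blocks of $n$ rows that are all left-invertible.

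Fix a block $v_i$, with left inverse $\ell$, and put $P=I-\ell^*v_i^*$. Then
$v_i^*P=0$, and all ranks of $P$ and $P^*P$ are at least $n-2r>d$. By
Lemma~\ref{lem:generic}(i), the range of $P$ contains a left-invertible vector
$x$. The function $(x^*x)^\circ$ is positive on $\bbT^d$, so its inverse square
root has real, absolutely summable Fourier coefficients. Let $\gamma$ be a long
truncation of this series, and put $a=\gamma x+Pc$ with $c$ small and generic.
Then $\eta=1-a^*a$ satisfies $|\eta|_1<3^{-d}/4$, and $P^*a$ is left-invertible.
Hence $a^*x'=1$ for some $x'$ in the range of $P$. The vector
$$b=a(1+\eta+\dots+\eta^{j-1})+x'\eta^j$$
also satisfies $a^*b=1$. As $j\to\infty$, $(b^*b)^\circ$ tends to
$(1-\eta^\circ)^{-1}$ in $\ell^1$. We take $j$ so large that $|b^*b|_1<2$.

Each block now has vectors $a_i,b_i$ orthogonal to $v_i$, and an error $\eta_i$.
Put $\beta_i=b_i^*b_i$ and $\rho=\sum_i\eta_i$, and let $[-t,t]^d$ contain their
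supports. Cut $Q=[-3t,3t]^d$ into $3^d$ boxes with sides at most $2t$, and apply
Lemma~\ref{lem:quad}. The vector $q=3^{-d/2}\bigoplus_i(a_i+\phi_ib_i)$ is
orthogonal to $v$, and $3^dq^*q=\sum_i(1-\eta_i)+\rho=3^d$.
\end{proof}

\paragraph{Reaching every unit vector}
Call a unit vector \emph{reachable} if it lies in $\cE_Ne_1$. Shorter vectors are
padded with zeros. If $u=ge_1$ with $g\in\cE_N$, then
$r_u=gr_{e_1}g^{-1}\in\cE_N$.

\begin{proposition}\label{prop:trans}
If $N\ge3^d(d+7)$, every unit vector of $R^N$ is reachable.
\end{proposition}

\begin{proof}
Put $\nu=2^d+1$. We have $N\ge8\nu$ and $N\ge3^d(d+3)+3\nu+1$. We use two
operations.

\emph{Amplification.} Let $u\in R^n$ be a unit vector and $\theta=\pi/(4j+2)$
with $j\ge1$. Suppose that a reachable vector $w$ has $u\sin\theta$ as its first
$n$ entries. Then $w=u\sin\theta+u'\cos\theta$, where $u'$ is a unit vector on
the other channels. The network $-r_w\diag(-I_n,I)$ rotates the real plane
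spanned by $u'$ and $u$ by $2\theta$. Its $j$-th power sends $w$ to $u$, so $u$
is reachable.

\emph{Stacking.} For $p\in R^n$, let
$\hat p=2^{-1/2}(1,-\varepsilon p,-h)\in R^{n+\nu}$, with $h$ from
Lemma~\ref{lem:complete}. This unit vector has the extent of $p$, and
$r_{\hat p}e_1=(0,\varepsilon p,h)$. Suppose that $\hat p_1,\dots,\hat p_s$ are
reachable and fit on disjoint blocks of channels. Start from the constant vector
with $s^{-1/2}$ in the first channel of each block, and apply their reflections.
We obtain a reachable vector that has $\varepsilon s^{-1/2}(p_1,\dots,p_s)$ among
its entries.

\emph{Step 1: unit vectors $u\in R^{2\nu}$ are reachable.} We use induction on
$\sum_j\omega_j$, where $\omega$ is the extent. If $\omega=0$, then $u$ is a
constant unit vector with shifted entries. Otherwise write $u=p+p'$, where $p$
and $p'$ have smaller extent. Their four halves lie in $R^\nu$, so the four hats
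lie in $R^{2\nu}$ and are reachable by induction. Stack them on $8\nu$ channels.
The constant orthogonal map $(p,p')\mapsto2^{-1/2}(p+p',p-p')$ then produces the
entries $\varepsilon u/\sqrt8$. Every small $\varepsilon$ is allowed, so we can
amplify.

\emph{Step 2: unit vectors $u\in R^n$ with $n\le N-3\nu$ are reachable.} We use
induction on $n>2\nu$. Cut $u$ into three parts of length at most
$\lceil n/3\rceil$. Their hats have length at most $\lceil n/3\rceil+\nu<n$.
Stack them on $n+3\nu$ channels and amplify.

\emph{Step 3: creating zeros.} Suppose that $u\in R^N$ has fewer than $3\nu$ zero
entries. Apply Lemma~\ref{lem:orth} within the other channels. After rotating
them, we get a unit vector $q\perp u$ supported on $3^d(d+3)$ of them. Let $e$ be
the basis vector of one more of these channels. By Step 2, $(q-e)/\sqrt2$ is
reachable. Its reflection keeps the zeros of $u$, and replaces the entry $e^*u$
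by $q^*u=0$. We repeat this until Step 2 applies.
\end{proof}

The group $\cE_N$ is generated by reflections in constant vectors and by the
shifts $I+(z_i-1)e_1e_1^*$. Their conjugates in $\cO_N$ have the form
$I+(\lambda-1)uu^*$, with $u$ a unit vector and $\lambda\in\{-1,z_i\}$. So, for
$N\ge3^d(d+7)$, \emph{the subgroup $\cE_N$ is normal in $\cO_N$ and contains all
reflections}.

\paragraph{Removing extra channels}
Join two unit vectors by an edge when they are orthogonal. The edge $uu'$ carries
the reflection in $(u-u')/\sqrt2$, which exchanges its ends. The \emph{transport}
of a path is the product of these reflections, and it maps the first vertex to
the last.

Let $\cR_u$ be the group generated by the reflections in unit vectors orthogonal
to $u$. A closed path at $u$ is \emph{flat} if its transport lies in $\cR_u$. Any
isometry $g$ conjugates $\cR_u$ to $\cR_{gu}$. Hence flatness does not depend on
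the starting point or direction, and the boundary of a disc tiled by flat closed
paths is flat. A triangle $uu'u''$ is flat, since its transport is the reflection
in $(u'-u'')/\sqrt2$.

\begin{proposition}\label{prop:stab}
If $M\ge N\ge3^d(d+9)$, then $\cO_N\cap\cE_M=\cE_N$.
\end{proposition}

\begin{proof}
By induction we may take $M=N+1$. By Lemma~\ref{lem:orth}, up to four vertices
that form a left-invertible matrix have a common neighbour.

We claim that if $(u,u')$ is left-invertible, any two common neighbours $w,w'$
are joined by a path of common neighbours. The triples $(u,u',w)$ and $(u,u',w')$
are left-invertible. There is a matrix $B$ with $d+4$ orthonormal columns, all
orthogonal to $u,u',w$. Indeed, once $j\le d+3$ columns are found,
Proposition~\ref{prop:trans} moves them one by one to basis vectors, and
Lemma~\ref{lem:orth} applies in the remaining $M-j\ge3^d(d+7)$ channels. By
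Lemma~\ref{lem:generic}(iii), $(u,u',w',Bc)$ is left-invertible for some real
unit vector $c$. These four vertices have a common neighbour $w''$, and
$w,Bc,w'',w'$ is the required path.

Any two vertices each form a left-invertible pair with one generic constant unit
vector, so the graph is connected. Now take a closed path $(u_i)$. Choose a
constant unit vector $c$ such that all triples $(u_i,u_{i+1},c)$ are
left-invertible, and let $w_i$ be a common neighbour of the $i$-th triple. Join
$w_{i-1}$ to $w_i$ through common neighbours of $u_i$ and $c$. Each edge of this
path forms a triangle with $u_i$ and another with $c$. Together with the
triangles $u_iu_{i+1}w_i$, they tile a disc. So every closed path is flat.

Let $e=e_{N+1}$. Its stabilizer is $\cO_N$, and $\cR_e\subseteq\cE_N$. For
$g\in\cO_{N+1}$, let $\tau_g$ be the transport of a path from $e$ to $ge$. The
class $\chi(g)$ of $\tau_g^{-1}g$ in $\cO_N/\cE_N$ does not depend on the path.
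Following the path for $g$ by the image under $g$ of the path for $h$, we get
\begin{equation}\label{eq:hom}
\tau_{gh}=g\tau_hg^{-1}\tau_g,\qquad\text{hence}\qquad
\tau_{gh}^{-1}gh=(\tau_g^{-1}g)(\tau_h^{-1}h).
\end{equation}
So $\chi$ is a homomorphism that extends the quotient map of $\cO_N$. The
generators of $\cE_{N+1}$ are conjugate to elements of $\cE_N$. Thus $\chi$ is
trivial on $\cE_{N+1}$, which proves the proposition.
\end{proof}

Let $\cO_\infty$ and $\cE_\infty$ be the unions over $N$, and put
$\Gamma=\cO_\infty/\cE_\infty$. This group is abelian, because a permutation
moves any kernel to channels disjoint from those of another. It remains to show
that the class $[U]\in\Gamma$ of a kernel is trivial.

\paragraph{Indefinite networks}
Give $R^m\oplus R^m$ the form $\ip{x}{x'}=x^*\diag(I_m,-I_m)x'$. An
\emph{indefinite network} is a product~\eqref{eq:net} in which the $W_j$ are
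isometries of this form with entries in $\cV$, and the $D_j$ are diagonal with
entries $z^a$. Kernels act on the positive channels, and we write $U\oplus I$ for
the resulting isometry.

\begin{lemma}\label{lem:indef}
Let $U\in\cO_N$. Assume either that $U^\circ=I$, or that $\cV=\bbR$ and $d\le4$.
Then $U\oplus I$ is an indefinite network for all large $m$.
\end{lemma}

\begin{proof}
In the basis $(e_i\pm e_{m+i})/\sqrt2$, the form is that of (F3). We check that
the generators~\eqref{eq:elem} are indefinite networks for large $m$. The swaps
are constant, and the first type is covered by (F2). The matrices $\sigma$ that
give networks form an additive group. It contains the constant skew-symmetric
matrices and is stable under $\sigma\mapsto g\sigma g^*$. Diagonal matrices $g$
give all $fE_{ij}-f^*E_{ji}$, where $f\in R$, $i\ne j$, and the $E_{ij}$ are
matrix units. Then $g=I+E_{ij}$ adds the term $(f-f^*)E_{ii}$. So every $\sigma$
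occurs.

Every unit of $\cV$ is a square up to sign, so $L_0(\cV)=\bbZ$. Nonsingular
alternating forms over a local ring are hyperbolic, so $L_2(\cV)=0$. By (F2) and
(F3), $L_1(R)$ is free abelian of rank $\binom d1+\binom d5+\binom d9+\cdots$.

This rank does not depend on $\cV$. The map $L_1(R)\to L_1(\bbR[z^{\pm1}])$
induced by $\circ$ is onto, hence injective. This settles the case $U^\circ=I$.

Now let $\cV=\bbR$ and $d\le4$, so that $L_1(R)\cong\bbZ^d$. The diagonal blocks
$g_+,g_-$ of an isometry $g$ of $\diag(I_m,-I_m)$ are invertible on $\bbT^d$. The
$d$ winding numbers of $\det g_+/\det g_-$ are additive in $g$, since pointwise
products of loops add in the fundamental group. They vanish on~\eqref{eq:elem}:
the first type is homotopic to some $u\oplus u$ by polar decomposition, the
second is homotopic to $I$, and the third is constant. We get a homomorphism
$L_1(R)\to\bbZ^d$ that sends the shifts of a positive channel to a basis. It is
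therefore an isomorphism, and these shifts generate $L_1(R)$.
\end{proof}

\paragraph{Removing negative channels}
We now extend the map $U\mapsto[U]$ to indefinite isometries near the identity.
We first need (F1) over $\cV$.

\begin{lemma}\label{lem:sos}
If $A=A^*$ is a matrix over $R$ and $A^\circ$ is positive definite on $\bbT^d$,
then $A=h^*h$ for a rectangular matrix $h$ over $R$.
\end{lemma}

\begin{proof}
Write $A-A^\circ=\sum_{a\in S}H_az^a$, with $S$ finite and $H_a$ infinitesimal.
For a small real $\lambda>0$, put $h_a=\lambda I+H_az^a/(2\lambda)$. Then
$$A=\Big(A^\circ-(|S|+1)\lambda^2I\Big)+\sum_ah_a^*h_a
+\Big(\lambda^2I-\frac1{4\lambda^2}\sum_aH_a^\top H_a\Big).$$
The first term is covered by (F1). The last is constant and positive definite, so
it has a symmetric square root over $\cV$. Stack the factors.
\end{proof}

Fix $m\ge2$ negative channels, and allow infinitely many positive ones. Let $G$
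be the group of isometries that involve finitely many channels. A \emph{frame} is
a matrix $y$ with $m$ columns, finitely many nonzero rows, and $\ip yy=-I$. The
negative channels form a frame $y_0$, whose stabilizer in $G$ is $\cO_\infty$.
Positive channels on which the frames under discussion vanish are called
\emph{fresh}.

Two frames are \emph{adjacent} if $\ip y{y'}=-cI$ for a real $c>1$. In that case
$q=(y-y')/\sqrt{2c-2}$ satisfies $\ip qq=I$, and the reflection
$x\mapsto x-2q\ip qx$ exchanges $y$ and $y'$. We define transport, $\cR_y$ and
flatness as before, a unit vector now being a $u$ with $\ip uu=1$. Note that
$\cR_{y_0}\subseteq\cE_\infty$. The orbit $Gy_0$ is closed under adjacency, and
all our paths lie in it.

\begin{lemma}\label{lem:flat}
Let $(y_i)$ be a closed path with at most nine vertices. Suppose that there are a
frame $p$ and reals $c_i\ge1$ with $\|c_iI+\ip{y_i}p\|\le\frac15$ for all $i$.
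Then the path is flat.
\end{lemma}

\begin{proof}
We first show that every triangle $yy'y''$ is flat. Since $y\in Gy_0$, its
orthogonal complement is isometric to the positive channels. There, the constant
coefficient of $\ip xx$ is positive unless $x=0$. Gram--Schmidt with real
coefficients thus writes $y'$ and $y''$ as real combinations of $y$ and of one or
two matrices $q_j\perp y$ with $\ip{q_i}{q_j}=\delta_{ij}I$. The transport fixes
$y$, mixes the $q_j$ by a real orthogonal matrix, and fixes everything orthogonal
to all of these. So it lies in $\cR_y$.

Let $f_i$ be identity matrices placed on disjoint fresh channels, and put
$$y_i'=\sqrt2\,y_i+f_i,\qquad \phi_i=-\sqrt2\,\big(c_iI+\ip{y_i}p\big).$$
We have $4\sum_i\|\phi_i\|^2\le72/25<3$. Lemma~\ref{lem:sos} gives a matrix $h$,
which we place on further fresh channels, with $h^*h=3I-4\sum_i\phi_i^*\phi_i$.
Put
\begin{equation}\label{eq:cone}
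p'=2p+2\sum_if_i\phi_i+h .
\end{equation}
The $y_i'$ and $p'$ are frames, and $\ip{y_i'}{p'}=-2\sqrt2\,c_iI$. The triples
$y_iy_{i+1}y_i'$, $\;y_i'y_{i+1}y_{i+1}'$ and $y_i'y_{i+1}'p'$ are therefore
triangles. They tile a disc bounded by the path.
\end{proof}

Two frames are \emph{close} if $\|I+\ip y{y'}\|<\frac1{10}$. A \emph{bridge} from
$y$ to a close frame $y'$ is a path
$$y,\qquad 2y+f,\qquad \sqrt2\,y'+f',\qquad y',$$
where $f$ and $f'$ are supported on fresh channels. Bridges exist:
use~\eqref{eq:cone} with $p=y$ and the single vertex $y'$. In particular, a frame
close to one in $Gy_0$ is itself in $Gy_0$.

By Lemma~\ref{lem:flat} with $p=y$, two bridges from $y$ to $y'$ form a flat
closed path, and a bridge from $y$ to itself is flat. Bridges between three
pairwise close frames, in either direction, also form a flat closed path. Indeed,
we may first replace them by bridges whose channels are fresh for all three, and
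then apply the lemma with $p$ one of the three.

Let $\cN$ be the set of $g\in G$ such that $gy_0$ is close to $y_0$. For
$g\in\cN$, let $\tau_g$ be the transport of a bridge from $y_0$ to $gy_0$, and
put $\kappa(g)=[\tau_g^{-1}g]\in\Gamma$. This does not depend on the bridge. An
isometry maps a bridge to a bridge if it does not involve the fresh channels
used. The computation~\eqref{eq:hom} therefore gives
\begin{equation}\label{eq:kappa}
\kappa(U\oplus I)=[U],\qquad\qquad
\kappa(gh)=\kappa(g)\kappa(h)\quad\text{if }g,h,gh\in\cN .
\end{equation}
The next lemma says that $\kappa$ is trivial on the factors in~\eqref{eq:tele}.

\begin{lemma}\label{lem:small}
For every $\Pi\in G$ there is a real $\delta>0$ such that
$\kappa(\Pi^{-1}k\Pi)=1$ for all constant isometries $k$ of $R^m\oplus R^m$ with
$\|k-I\|<\delta$.
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_s$ be a basis of $\mathfrak{so}(m,m)$, and $b_i=\exp(tX_i)$.
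The map $(a_i)\mapsto\prod_ia_ib_ia_i^{-1}b_i^{-1}$ has differential
$(Y_i)\mapsto\sum_i(Y_i-b_iY_ib_i^{-1})$ at the identity. This is onto for small
$t>0$, because $\mathfrak{so}(m,m)$ is spanned by brackets. So, for each
$\varepsilon>0$, every real isometry near enough to $I$ is a product of $s$
commutators of isometries within $\varepsilon$ of $I$. By Tarski's principle, the
same holds over $\cV$. Choose $\varepsilon$ so small that all products of at most
$4s$ such isometries or their inverses lie in $\Pi\cN\Pi^{-1}$. The result
follows from~\eqref{eq:kappa}, since $\Gamma$ is abelian.
\end{proof}

\paragraph{Bounded depth}
We can now factor, in every dimension, all real kernels near the identity.

\begin{proposition}\label{prop:local}
Let $N\ge3^d(d+9)$. For each $k$ there are $\varepsilon>0$ and $L$ such that
every $U\in\cK_k$ with $\|U-I\|<\varepsilon$ is a network of depth at most $L$.
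\end{proposition}

\begin{proof}
Otherwise there are kernels $U_j\to I$ in $\cK_k$ such that $U_j$ is not a
network of depth at most $j$. They define a kernel $U$ over a nonprincipal
ultrapower of $\bbR$. Let $\bbF$ be the relative algebraic closure of the field
that its coefficients generate over $\bbR$. This is a real closed field of finite
transcendence degree. We have $U\in\cO_N$ and $U^\circ=I$.

By Lemma~\ref{lem:indef}, $U\oplus I$ is an indefinite network with weights
$W_i$. The network with weights $W_i^\circ$ equals $I$. So~\eqref{eq:tele} writes
$U\oplus I$ as a product of factors $\Pi_i^{-1}k_i\Pi_i$, with $k_i$ constant and
$k_i^\circ=I$. All partial products lie in $\cN$. Lemma~\ref{lem:small}
and~\eqref{eq:kappa} give $[U]=1$, and Proposition~\ref{prop:stab} gives
$U\in\cE_N$.

The weights of a network for $U$ solve a finite polynomial system. By \L o\'s's
theorem, infinitely many $U_j$ are real networks of that same depth. This is a
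contradiction.
\end{proof}

\paragraph{Completeness}
The last step takes $\cV=\bbR$, and it is where the dimension matters.

\begin{proposition}\label{prop:global}
If $d\le4$ and $N\ge3^d(d+9)$, every real orthogonal kernel $U$ is representable.
\end{proposition}

\begin{proof}
A \emph{weight path} is an indefinite network $g(\theta)$, $\theta\in[0,1]$, whose
weights vary continuously while the $D_j$ stay fixed. Weight paths are closed
under pointwise products and inverses. Write $g(\theta)y_0=(v(\theta),a(\theta))$
for the positive and negative parts. Since $a^*a=I+v^*v$, the path $a$ lies in
$\GL_m(\cC)$.

For $u=\pm z^b$, let $T_\theta$ be the plane rotation by $\pi\theta/2$, and put
$$\gamma_u(\theta)=\diag(u,1)\,T_\theta\,\diag(u^{-1},1)\,T_\theta^{-1}.$$
Acting on two negative channels, this is a weight path from $I$ to
$\diag(u,u^{-1})$.

\emph{Step 1: making $a$ a loop.} By Lemma~\ref{lem:indef}, $U\oplus I$ is an
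indefinite network. Each component of $O(m,m)$ contains a diagonal sign matrix.
So there is a weight path from some $\Delta_+\oplus\Delta_-$, diagonal with
entries $\pm z^b$, to $U\oplus I$. Its block $a$ joins $\Delta_-$ to $I$. Winding
numbers and the sign at $z=(1,\dots,1)$ then force $\det\Delta_-=1$. Hence
products of paths $\gamma_u$ give a weight path $\lambda$ from $\Delta_-^{-1}$ to
$I$. After multiplying on the left by $\Delta_+^{-1}\oplus\lambda$, we have
$g(0)=I$ and $g(1)=\Delta_+^{-1}U\oplus I$. Now $a$ is a loop.

\emph{Step 2: making the loop contractible.} As $d\le4$, (F4) shows that
$\pi_1(\GL_\infty(\cC))$ is generated by the products $[u][u']$ with
$u,u'\in\{-1,z_1,\dots,z_d\}$. The class $[u]$ corresponds to the loop of
projections $P=\gamma_u\diag(1,0)\gamma_u^{-1}$. Up to sign, its product with
$[u']$ is therefore the loop
$$(I-P+u'P)\diag(u',1)^{-1}=\gamma_u\diag(u',1)\,\gamma_u^{-1}\diag(u',1)^{-1}.$$
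This is a closed weight path on the negative channels. Multiplying $g$ on the
left by such loops and enlarging $m$, we may assume that $a$ is contractible in
$\GL_m(\cC)$.

\emph{Step 3: filling the loop of frames.} Shrink $v$ to $0$, and then contract
$a$. This extends $\theta\mapsto g(\theta)y_0$ to a continuous map $p$ on a disc,
whose values are matrices over $\cC$ with $\ip pp$ negative definite. Replacing
$p$ by $p\,(-\ip pp)^{-1/2}$ gives $\ip pp=-I$ and does not change the boundary.

Each value of $p$ is a limit of polynomial frames. To see this, take a polynomial
$\tilde p$ very near $(1+\varepsilon)p$. Then $-I-\ip{\tilde p}{\tilde p}$ is
small and positive definite, so it equals $h^*h$ with $h$ small. With $h$ on
fresh channels, $\tilde p+h$ is a frame.

Triangulate the disc finely, with boundary vertices
$0=\theta_0<\dots<\theta_n=1$, and put $g_i=g(\theta_i)$. Approximate $p$ by
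polynomial frames at the interior vertices, so that the ends of each edge are
close. Put a bridge on each edge. Every face is flat, so the boundary is flat.
Thus the transports $\tau_i$ of the bridges from $g_iy_0$ to $g_{i+1}y_0$ satisfy
$\tau_{n-1}\cdots\tau_0\in\cE_\infty$.

\emph{Step 4: following the weights.} By~\eqref{eq:tele}, \eqref{eq:kappa} and
Lemma~\ref{lem:small}, $\kappa(g(\theta)^{-1}g(\theta'))=1$ for all $\theta'$
near a given $\theta$. By~\eqref{eq:kappa} again, this holds for any two points
of a small neighbourhood of $\theta$. So $\kappa(g_i^{-1}g_{i+1})=1$ for all $i$
if the triangulation is fine enough. Choose the boundary bridges with fresh
channels that $g$ does not involve. Then this equality says that
$g_i^{-1}\tau_i^{-1}g_{i+1}\in\cE_\infty$. Multiplying over $i$ gives
$$(\tau_{n-1}\cdots\tau_0)^{-1}g(1)\in\cE_\infty .$$
Hence $U\in\cE_\infty$, and $U\in\cE_N$ by Proposition~\ref{prop:stab}.
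\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $N\ge3^d(d+9)$ and $k\ge0$. There is $L=L(d,N,k)$ with the following
properties.
\begin{enumerate}
\item[(i)] The representable kernels in $\cK_k$ form a union of connected
components of $\cK_k$, and each of them is a network of depth at most $L$.
\item[(ii)] If $d\le4$, every $U\in\cK_k$ can be written as
\begin{equation}\label{eq:bcop}
\boxed{\;U=(z_1\cdots z_d)^{-L}\;W\;\prod_{j=1}^{2L}\prod_{i=1}^d
\big(I-P_{ji}+z_iP_{ji}\big)\;}
\end{equation}
with a real orthogonal matrix $W$ and real symmetric projections $P_{ji}$, all of
size $N\times N$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $U,U'\in\cK_k$ are near each other, then $U^*U'\in\cK_{2k}$ is near $I$. By
Proposition~\ref{prop:local}, it is a network of bounded depth. So the
representable set and its complement are both open in $\cK_k$, and the minimal
depth is locally bounded on the former. Compactness gives (i).

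For (ii), Proposition~\ref{prop:global} and (i) make $U$ a network of depth at
most $L$. Moving all weights to the left turns the shifts into factors
$I-P+z_i^{\pm1}P$. Pad with $P=0$ to have exactly $L$ factors. We have
$z_i(I-P+z_i^{-1}P)=P+z_i(I-P)$, and the projections $0$ and $I$ give the factors
$I$ and $z_iI$. So each factor, multiplied by $z_1\cdots z_d$, fills two rounds
of~\eqref{eq:bcop}.
\end{proof}

For $d=2$, formula~\eqref{eq:bcop} is the BCOP product of~\cite{xiao,li}, with
projections of arbitrary rank and nominal size $2L+1$. Thus \textbf{up to
dimension four, a deep enough BCOP product contains every orthogonal convolution
of a given size with at least $3^d(d+9)$ channels}. It is an identity of
polynomials, so it holds with circular padding at every resolution.

\paragraph{Narrow and rectangular layers}
For $d\le4$, a kernel with fewer channels is covered after padding it with the
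identity up to $3^d(d+9)$ channels. For any $d$, let $V$ be an $N\times n$ kernel
with $V^*V=I$ and $N\ge n+3^d(d+7)$. Applying Proposition~\ref{prop:trans} column
by column shows that $V$ consists of the first $n$ columns of a network. Hence
every orthogonal convolution, in every dimension, is computed with $3^d(d+7)$
auxiliary channels that enter and leave as zero.

\paragraph{Continuous training}
Let $N\ge3^d(d+9)$, with $d$ arbitrary. By Theorem~\ref{thm:main}(i), a continuous
trajectory in $\cK_k$ that starts at the identity stays among the networks of
depth at most $L$. More generally, a kernel is representable if and only if a path
in some $\cK_{k'}$ joins it to a diagonal kernel with entries $\pm z^a$. For the
``only if'' part, move each weight to a diagonal sign matrix.

\section*{Conclusion}

For wide layers in up to four dimensions, extra depth alone makes the product
parametrization of orthogonal convolutions complete, and one depth serves all
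kernels of a given size. That depth comes from compactness, and we have no
estimate of its growth. We have not optimized the threshold on the number of
channels, and for $d\ge5$ we do not determine which connected components are
representable.

\end{document}
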